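# Adaptive and locally minimax posterior rates for infinite-dimensional exponential families of any positive smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian estimation of a density $f_0$ on the unit interval whose logarithm has periodic Sobolev seminorm of order $p>0$ at most $R$, where $1\le R\le n^p$. The density need not be bounded above or below. We construct one mixture of Gaussian priors, free of $n$, $p$ and $R$, whose posterior squared Hellinger risk is at most a constant depending only on $p$ times
$$\Big(\frac{R^{1/p}}{n}\int f_0^{1/(2p)}\Big)^{2p/(2p+1)}+\frac{R^{1/p}\log(en)}{n}.$$
As $n\to\infty$, the first term has the order of the local minimax risk around every density in the ball of radius $R/2$. In particular, the rate $n^{-p/(2p+1)}$ is locally attainable if and only if the integral is finite. For $p<1/2$ and densities with $\int f_0^q\le A$, where $A\ge2$ and $1<q\le 1/(2p)$, the minimax squared rate is shown to be $n^{-2p(q-1)/(q-2p)}$. The posterior attains it exactly if $q>2-2p$, and within a factor $\log n$ otherwise.

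*Key words and phrases.* Adaptation, infinite-dimensional exponential family, local minimax risk, posterior distribution, unbounded density.

## 1. Introduction

Let $X^n=(X_1,\dots,X_n)$ be a random sample from a Lebesgue density $f_0$ on $[0,1]$. Candidate densities are written as
$$f_\theta(x)=\frac{e^{\theta(x)}}{\int_0^1e^{\theta(t)}\,dt},$$
so that a prior on the function $\theta$ induces a prior on densities. The loss is the Hellinger distance $d_H(f,g)=\|\sqrt f-\sqrt g\|_2$.

Let $\theta_{2k-1}$ and $\theta_{2k}$ be the coefficients of $\theta\in L_2[0,1]$ on $\sqrt2\cos(2\pi kx)$ and $\sqrt2\sin(2\pi kx)$. For real $p>0$, define
$$|\theta|_p^2=\sum_{k\ge1}(2k)^{2p}(\theta_{2k-1}^2+\theta_{2k}^2),\qquad 
\mathcal F_p(R)=\{\text{densities } f:\ \log f\in L_2,\ |\log f|_p\le R\}.$$

Following Belitser and Ghosal (2003), Scricciolo (2003, Theorem 1) mixed Gaussian priors over a discrete set of smoothness values. She stated the adaptive rate $n^{-p/(2p+1)}$ under additional summability conditions on $f_0$. Exact adaptive rates were later obtained by Huang (2004), Scricciolo (2006) and Ghosal, Lember and van der Vaart (2008). Rivoirard and Rousseau (2012) and Rousseau and Szabó (2017) treated other hierarchical series priors. The closest result is Theorem 3.1 of Gao and Zhou (2016). It gives the exact rate for $p\ge p_*>1/2$ and $R\le R_*$, with a prior conditioned on a bounded set chosen from $p_*$ and $R_*$.

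More recent work concerns stronger losses (Naulet, 2022; Dolera, Favaro and Giordano, 2026) and squared polynomial series (Norets and Petterson, 2026). In the smoothness classes of all these papers the density is bounded. The usual comparison of Hellinger and $L_2$ distances, moreover, costs a factor exponential in $R$.

For $p\le1/2$, members of $\mathcal F_p(R)$ can have zeros and poles. We show that, for every $p>0$, the difficulty of the problem at $f$ is measured by
$$\Lambda_p(f)=\int_0^1f^{1/(2p)},$$
and that a single posterior adapts to $p$, $R$ and $\Lambda_p(f_0)$ at once. For $p>1/2$, this removes the restrictions $p\ge p_*$ and $R\le R_*$ and gives the optimal dependence on the radius and on the density. For $p\le1/2$, it decides exactly when the classical rate survives. Our prior is again a countable Gaussian mixture, but its components differ from those of Scricciolo (2003): their resolution varies with location.

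Several ideas come from elsewhere. The functional $\Lambda_p$ is the one in the Cwikel–Lieb–Rozenblum eigenvalue bound, and our counting argument uses truncation at a level-dependent height, in the spirit of Cwikel (1977). Adaptive dyadic approximation goes back to Birman and Solomyak (1967), whose entropy bound already gives the minimax order over the whole ball when $p>1/2$. Tree priors with Gaussian coefficients are studied by Castillo and Ročková (2021). Baraud and Birgé (2009) obtain Hellinger rates for tree histograms when $\sqrt{f_0}$ lies in a Besov ball compactly embedded in $L_2$. For $p\le1/2$, our condition $\Lambda_p(f_0)<\infty$ sits at the excluded endpoint of that range. We reach the endpoint through an entropy inequality (Lemma 6), akin to the modified logarithmic Sobolev inequalities of Bobkov and Ledoux (1998), and a bound on long branches (Lemma 7), a difficulty also met by Cohen, DeVore, Petrushev and Xu (1999).

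## 2. Main results

A *tree* $\mathcal T$ is a finite, possibly empty, set of dyadic subintervals of $[0,1)$ that contains all ancestors of its members. Halving every member produces a partition $\mathcal L$ of $[0,1)$ into $L=|\mathcal T|+1$ *cells*. For an integer $r\ge1$, let $\mathcal V$ be the space of functions that are polynomials of degree less than $r$ on each cell. Its dimension is $D=rL$.

Let $\psi=(\psi_1,\dots,\psi_r)$ be an orthonormal basis of the functions that are polynomials of degree less than $r$ on each half of $[0,1)$ and are orthogonal to all polynomials of degree less than $r$ (Alpert, 1993). Let $\psi_Q$ be $\psi$ carried to the dyadic interval $Q$ by an affine change of variable, without renormalization, and extended by zero. We add an index $\circ$, regarded as a second copy of $[0,1)$, for which $\psi_\circ$ consists of the first $r$ orthonormal Legendre polynomials. Put $\mathcal T^\circ=\mathcal T\cup\{\circ\}$. Every $\theta\in\mathcal V$ has the expansion
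$$\theta=\sum_{Q\in\mathcal T^\circ}a_Q(\theta)\cdot\psi_Q,\qquad a_Q(\theta)=|Q|^{-1}\int\theta\,\psi_Q\in\mathbb R^r .$$

The mixture is indexed by $m=(r,\mathcal T,k,l)$, with $k\in\mathbb N$ and $l\in\mathbb Z$. Under $\Pi_m$, the vectors $a_Q$, $Q\in\mathcal T^\circ$, are independent, with
$$a_Q\sim N(0,s_{Q,m}^2I_r),\qquad s_{Q,m}=2^l\,|Q|^{k/L-1/2}.$$
Thus $k/L$ is a smoothness parameter and $2^l$ is a scale. The prior is
$$\Pi=\sum_m\lambda_m\Pi_m,\qquad \lambda_m\propto e^{-c_m},\qquad c_m=4r^2L+k+|l|+r\sum_{Q\in\mathcal T^\circ}\log^+s_{Q,m}.\tag{1}$$
There are at most $4^L$ trees with $L$ cells, so $\sum_me^{-c_m/2}<\infty$.

Define the posterior risk
$$\mathcal B_n(f_0)=E_0\int d_H^2(f_0,f_\theta)\,\Pi(d\theta\mid X^n).$$
For a class $\mathcal G$, let $\mathcal B_n(\mathcal G)$ be the supremum of $\mathcal B_n(f_0)$ over $\mathcal G$, and let $\mathcal M_n(\mathcal G)$ be the minimax risk for the loss $d_H^2$. By convexity, the posterior expected density has risk at most $\mathcal B_n(f_0)$. Hence $\mathcal M_n\le\mathcal B_n$.

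Throughout, $1\le R\le n^p$, and we write
$$\sigma=2p,\qquad \gamma=R^{1/p}/n\in[1/n,1].$$
Constants $c$, $C$ and those implied by $\lesssim$ and $\asymp$ depend only on $p$, and on $q$ when it is present.

For positive functions, put
$$K(f,g)=\int\varphi(f,g),\qquad \varphi(y,z)=y\log(y/z)-y+z.$$
For densities this is the Kullback–Leibler divergence. The upper bounds are obtained by finding an index $m$ and a probability measure $\rho\ll\Pi_m$ with small cost
$$\Gamma(f_0;m,\rho)=n\int K(f_0,f_\theta)\,\rho(d\theta)+\mathrm{KL}(\rho,\Pi_m)+c_m .$$

**Theorem 1.** *Let $p>0$, $1\le R\le n^p$ and $f_0\in\mathcal F_p(R)$, with $\Lambda_p(f_0)<\infty$. Put*
$$\varepsilon_n^2=\{\gamma\,\Lambda_p(f_0)\}^{2p/(2p+1)}+\gamma\log(e/\gamma).$$
*Then $\mathcal B_n(f_0)\le C\varepsilon_n^2$. If $p>1/2$, there is also a constant $M$, depending only on $p$, such that*
$$E_0\,\Pi\big(d_H(f_0,f_\theta)>M\varepsilon_n\mid X^n\big)\le Ce^{-n\varepsilon_n^2}.$$

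PROOF. Since $d_H^2\le2$, we may assume $\varepsilon_n\le1$. Then $N=n\varepsilon_n^2$ lies in $[\log(en),n]$. An admissible tree, in the sense of the Appendix, is supplied by Lemma 5 if $p>1/2$, and by Lemma 7 if $p\le1/2$ (with $q=1/\sigma$ when $p<1/2$). Lemma 4 turns it into a pair with $\Gamma(f_0;m,\rho)\lesssim N$. Lemma 2 gives the first assertion.

Let $p>1/2$. By Lemmas 4 and 5, $|\log(f_\theta/f_0)|\le C$ on the support of $\rho$. On that support, therefore,
$$\int f_0^2/f_\theta-1\lesssim d_H^2(f_0,f_\theta)\le K(f_0,f_\theta).$$
Let $Z$ be as in Lemma 2. Inequality (7) and Jensen's inequality yield
$$E_0Z^{-1}\le\lambda_m^{-1}e^{\mathrm{KL}(\rho,\Pi_m)}\Big\{\int\Big(\int f_0^2/f_\theta\Big)\rho(d\theta)\Big\}^n\le e^{C'N}.$$
Now use Markov's inequality in (6), with $t=(C'+1)N$. $\square$

If $p\ge1/2$, then $\Lambda_p(f_0)\le1$ by Jensen's inequality. Thus, for every $M_n\to\infty$, the posterior mass outside the ball of radius $M_nn^{-p/(2p+1)}$ vanishes in probability under the sole condition $|\log f_0|_p<\infty$. The next theorem shows that the leading term of $\varepsilon_n^2$ has the right order around each density.

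**Theorem 2.** *Fix $p>0$, $R\ge1$ and $g\in\mathcal F_p(R/2)$. Let*
$$\mathcal N=\{f\in\mathcal F_p(R):\|\log(f/g)\|_\infty\le1\},\qquad \Psi=\{R^{1/p}\Lambda_p(g)\}^{2p/(2p+1)}\in(0,\infty].$$
*Then, with $c,C>0$ depending only on $p$,*
$$c\,\Psi\le\liminf_{n\to\infty}n^{2p/(2p+1)}\mathcal M_n(\mathcal N)\le\limsup_{n\to\infty}n^{2p/(2p+1)}\mathcal B_n(\mathcal N)\le C\,\Psi .$$

PROOF. The upper bound follows from Theorem 1, because $\Lambda_p(f)\le e^{1/\sigma}\Lambda_p(g)$ on $\mathcal N$.

For the lower bound, take finitely many compact sets $G_i\subset\{2^i\le g<2^{i+1}\}$ of positive measure, $i\in\mathbb Z$, and put
$$\Lambda=\sum_i2^{i/\sigma}|G_i|,\qquad N=n(\gamma\Lambda)^{\sigma/(1+\sigma)}.$$
By inner regularity, the supremum of $\Lambda$ over such choices is at least $2^{-1/\sigma}\Lambda_p(g)$. Note that $N\to\infty$ and $N/n\to0$.

Let $\ell_i$ be the power of two satisfying $\ell_i\le2^{-i/\sigma}\Lambda/N<2\ell_i$. Let $\mathcal I$ consist, for each $i$, of the dyadic intervals $I$ of length $\ell_i$ such that $|I\cap G_i|\ge0.9|I|$ and the average $\bar g_I$ of $g$ on $I$ is at most $2^{i+1}$. By Lebesgue's differentiation theorem, for large $n$ those of type $i$ have total length between $|G_i|/2$ and $|G_i|/0.9$. Hence $|\mathcal I|\asymp N$. The $G_i$ are at positive distance from each other, so the intervals are disjoint for large $n$.

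On an interval of type $i$ we have $\bar g_I\ge0.9\cdot2^i$, and $g\ge\bar g_I/2$ on $I\cap G_i$. Consequently $n\int_Ig\to\infty$ uniformly over $\mathcal I$, and
$$\sum_{I\in\mathcal I}\frac{|I|^{1-\sigma}}{n\int_Ig}=\sum_{I\in\mathcal I}\frac1{n\bar g_I|I|^\sigma}\lesssim\frac{N^{1+\sigma}}{n\Lambda^\sigma}=R^2 .$$
Lemma 9 gives $\mathcal M_n(\mathcal N)\gtrsim(\gamma\Lambda)^{\sigma/(1+\sigma)}$ for large $n$. Take the supremum over $\Lambda$. $\square$

For example, $g(x)\propto|x-1/2|^{-a}$, with $0<a<1$, has $|\log g|_p<\infty$ for all $p<1/2$. The classical rate is attainable on $\mathcal N$ exactly when $a<2p$. We next determine the minimax risk over entire classes, including those on which the classical rate fails.

**Theorem 3.** *Let $1\le R\le n^p$.*

*(i) If $p\ge1/2$, then $\mathcal M_n(\mathcal F_p(R))\asymp\mathcal B_n(\mathcal F_p(R))\asymp\gamma^{2p/(2p+1)}$.*

*(ii) Let $p<1/2$, $1<q\le1/(2p)$ and $A\ge2$. Put $\mathcal G=\{f\in\mathcal F_p(R):\int f^q\le A\}$ and*
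$$\eta^2=A^{(1-2p)/(q-2p)}\,\gamma^{2p(q-1)/(q-2p)}.\tag{2}$$
*Then $\mathcal M_n(\mathcal G)\asymp\min(1,\eta^2)$. Moreover, $\mathcal B_n(\mathcal G)\lesssim\eta^2$ if $q>2-2p$, and $\mathcal B_n(\mathcal G)\lesssim\eta^2\log(en)$ otherwise.*

*(iii) If $p<1/2$, then $\mathcal M_n(\mathcal F_p(R))\ge c>0$.*

PROOF. (i) The upper bound follows from Theorem 1 and $\Lambda_p\le1$. For the lower bound, apply Lemma 9 with $g=1$ and the partition into $\lceil n\gamma^{\sigma/(1+\sigma)}\rceil\le n$ equal intervals. The sum in that lemma equals $|\mathcal I|^{1+\sigma}/n\lesssim R^2$.

(ii) Note that $\eta^2\ge\gamma$ and $n\eta^2\gtrsim\log(en)$. With $T=(A/\eta^2)^{1/(q-1)}$, definition (2) is equivalent to
$$A=\eta^2T^{q-1},\qquad\eta^2=\gamma^\sigma T^{1-\sigma}.\tag{3}$$

For the upper bounds we may assume that $\eta$ is smaller than any prescribed constant. If $q>2-\sigma$, apply Lemmas 7, 4 and 2 with $N=n\eta^2$. For any $q$, Lemmas 8 and 2 give $\mathcal B_n(\mathcal G)\lesssim\eta^2\log(en)$.

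Lemma 8 also shows that the Hellinger ball of radius $C\eta$ around each member of $\mathcal G$ has prior mass at least $e^{-Cn\eta^2}$. Thus $\mathcal G$ has a $2C\eta$-net with at most $e^{Cn\eta^2}$ points. A class that has a Hellinger $\epsilon$-net with at most $e^{n\epsilon^2}$ points, where $n\epsilon^2\ge1$, has minimax risk at most an absolute multiple of $\epsilon^2$ (Birgé, 1983, 2006). Therefore $\mathcal M_n(\mathcal G)\lesssim\eta^2$.

We turn to the lower bound. If $\eta>1$, replace $A$ in (2) and (3) by the number in $[1,A)$ for which $\eta=1$. In either case $T\ge1$. Let $W$ be an interval of length $w=c_0\eta^2/T$, and let $g\propto T^{\chi_W}$, where $\chi_W$ is the bump function defined before Lemma 9. The normalizing integral lies in $[1,1+c_0]$. For a small constant $c_0\le1/4$, (15) and (3) give
$$|\log g|_p^2\le C(\log T)^2(c_0/T)^{1-\sigma}\le1/4,\qquad\int g^q\le1+wT^q\le1+A/4 .$$

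Divide the central quarter of $W$, where $g$ is constant, into $\lceil n\eta^2\rceil$ equal intervals $I$. Then $n\int_Ig\ge c_0/16$, and
$$\sum_I\frac{|I|^{1-\sigma}}{n\int_Ig}\lesssim(n\eta^2)^\sigma w^{1-\sigma}\le n^\sigma\eta^2T^{\sigma-1}=R^2 .$$
Apply Lemma 9 with $\delta=q^{-1}\log(4/3)$. The densities involved satisfy $\int f^q\le\frac43(1+A/4)\le A$ for the original $A$. Hence $\mathcal M_n(\mathcal G)\gtrsim\eta^2$.

(iii) Use (ii) with $q=1/(2p)$ and $A$ large. $\square$

All the bounds on $\mathcal B_n$ also hold for the risk of the posterior expected density. The range $q>2-2p$ of exact adaptation contains the critical value $1/(2p)$ and an interval of values at which the minimax rate is polynomially slower than the classical one. We do not know whether the logarithm in the remaining range $1<q\le2-2p$ is needed for this posterior.

## APPENDIX

We use three elementary facts:
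$$\varphi(y,z)\ge(\sqrt y-\sqrt z)^2,\qquad z\le2y+2\varphi(y,z),\qquad K(f_0,f_\theta)\le K(f_0,e^{\theta+b})\quad(b\in\mathbb R).\tag{4}$$

Volumes in $\mathcal V$ are measured in the coordinates $(a_Q)_{Q\in\mathcal T^\circ}$. For a cell $I$, let $\pi_{I,1},\dots,\pi_{I,r}$ be the orthonormal Legendre polynomials carried to $I$, so that $|\pi_{I,i}|\le\sqrt{2i-1}$. Given positive numbers $\delta_I$, consider the box
$$U(\delta)=\Big\{\sum_{I,i}b_{I,i}\pi_{I,i}:\ |b_{I,i}|\le\delta_I/r^2\Big\}.$$
Its members are bounded by $\delta_I$ on $I$. The coordinates $|I|^{1/2}b_{I,i}$ and $|Q|^{1/2}a_{Q,i}$ are related by an orthogonal map. By induction on splits, $\prod_{\mathcal L}|I|=4^{-(L-1)}\prod_{\mathcal T^\circ}|Q|$. The map $b\mapsto a$ therefore has Jacobian $2^{-r(L-1)}$, and
$$\operatorname{vol}U(\delta)\ge\prod_{I\in\mathcal L}(\delta_I/r^2)^r .\tag{5}$$

**Lemma 1.** *Let $g$ be a density, let $\|u\|_\infty,\|v\|_\infty\le1$, and let $g_u$ be the density proportional to $ge^u$. With absolute constants,*
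$$d_H^2(g_u,g_v)\asymp K(g_u,g_v)\asymp\operatorname{Var}_g(u-v).$$

PROOF. We have $e^{-2}\le g_u/g\le e^2$, and $w=\log(g_v/g_u)$ satisfies $|w|\le4$. Both $d_H^2=\int g_u(e^{w/2}-1)^2$ and $K=\int g_u(e^w-1-w)$ are thus of the order of $\int gw^2$, which is at least $\operatorname{Var}_g(u-v)$. Conversely, put $z=v-u-\int g_u(v-u)$, so that $|z|\le4$. Then $K=\log\int g_ue^z\lesssim\int g_uz^2\lesssim\operatorname{Var}_g(u-v)$. $\square$

The next lemma combines the tests of Ghosal, Ghosh and van der Vaart (2000) with the variational bound on the marginal likelihood, as used for instance by Zhang (2006).

**Lemma 2.** *Let $f_0$ be a positive density and $Z=\int\prod_{i\le n}(f_\theta/f_0)(X_i)\,\Pi(d\theta)$. There is an absolute constant $C$ such that, for $t\ge1$,*
$$E_0\,\Pi\big(n\,d_H^2(f_0,f_\theta)>Ct\mid X^n\big)\le Ce^{-t}+P_0^n(Z<e^{-t}).\tag{6}$$
*Moreover, $n\mathcal B_n(f_0)\le C\,\Gamma(f_0;m,\rho)$ for every $m$ and $\rho$.*

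PROOF. Constants in this proof are absolute. Summability of $e^{-c_m/2}$ shows that at most $Ce^{2t}$ indices have $c_m\le4t$, and that the others have total weight at most $Ce^{-2t}$. For an index with $c_m\le4t$ we have $D\le t$. Define
$$H_m=\Big\{\theta\in\mathcal V:\sum_Q|a_Q|^2/s_{Q,m}^2\le10t\Big\}.$$
Chernoff's bound gives $\Pi_m(H_m^c)\le2^{D/2}e^{-5t/2}\le e^{-2t}$. So the set $\mathcal P_t=\{f_\theta:\theta\in H_m,\ c_m\le4t\}$ has prior mass at least $1-Ce^{-2t}$.

Let $\mathbb B$ be the unit ball of $\mathcal V$ in the supremum norm. On $\mathbb B$, Bessel's inequality gives $|a_Q|\le1$. Hence
$$H_m+\tfrac12\mathbb B\subset\Big\{\sum_Q|a_Q|^2/\max(1,s_{Q,m})^2\le14t\Big\},$$
and the right side has volume at most $e^{c_m}e^{14t}\pi^{D/2}$. By (5), $\operatorname{vol}(\frac12\mathbb B)\ge(2r^2)^{-D}\ge e^{-c_m}$. Comparison of volumes shows that $H_m$ is covered by $e^{Ct}$ translates of $\mathbb B$.

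On each translate, Lemma 1 makes $d_H$ equivalent to a seminorm on a space of dimension $D\le t$. It follows that, for every $\epsilon>0$, the $\epsilon/2$-packing number of $\{f\in\mathcal P_t:\epsilon\le d_H(f_0,f)\le2\epsilon\}$ is at most $e^{C_1t}$.

Under this condition, Theorem 7.1 of Ghosal, Ghosh and van der Vaart (2000) provides a test of $f_0$ against $\{f\in\mathcal P_t:d_H(f_0,f)>\epsilon\}$ whose errors of the first and second kind are at most
$$\frac{e^{C_1t-\kappa n\epsilon^2}}{1-e^{-\kappa n\epsilon^2}}\qquad\text{and}\qquad e^{-\kappa n\epsilon^2},$$
where $\kappa>0$ is universal. Take $\kappa n\epsilon^2=(C_1+2)t$. By Fubini's theorem, the expected posterior mass of $\{d_H>\epsilon\}$ is at most
$$Ce^{-t}+P_0^n(Z<e^{-t})+e^t\{\Pi(\mathcal P_t^c)+e^{-2t}\}.$$
This proves (6).

Jensen's inequality gives
$$\log Z\ge\log\lambda_m-\mathrm{KL}(\rho,\Pi_m)+\sum_{i\le n}\int\log\frac{f_\theta}{f_0}(X_i)\,\rho(d\theta).\tag{7}$$
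Since $E_0\log^+Z\le E_0Z=1$, we obtain $E_0\log^+(1/Z)\le\Gamma+C$. Integrate (6) over $t$ and use $\Gamma\ge1$. $\square$

From now on, $f_0=e^\xi\in\mathcal F_p(R)$, $r=\lfloor p\rfloor+1$ and $a_Q=a_Q(\xi-\int\xi)$.

**Lemma 3.** *Summing over $\circ$ and all dyadic intervals, $\sum_Q|Q|^{1-\sigma}|a_Q|^2\lesssim R^2$.*

PROOF. The term $\circ$ is at most $\|\xi-\int\xi\|_2^2\le R^2$. Let $P_j$ be the orthogonal projection on piecewise polynomials of degree less than $r$ at level $j$. Then
$$\sum_{|Q|=2^{-j}}|Q||a_Q|^2\le\|\xi-P_j\xi\|_2^2.$$
Let $\xi_i$ be the part of $\xi$ with frequencies in $[2^i,2^{i+1})$. Taylor's formula gives $\|\xi_i-P_j\xi_i\|_2\lesssim\min(1,2^{(i-j)r})\|\xi_i\|_2$. Thus
$$2^{jp}\|\xi-P_j\xi\|_2\lesssim\sum_{i\ge0}\min\{2^{(j-i)p},2^{(i-j)(r-p)}\}\,2^{ip}\|\xi_i\|_2 .$$
Young's convolution inequality concludes the proof. $\square$

Fix $N\in[1,n]$ and define
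$$\tau^2=R^2/N,\qquad s_Q=\tau|Q|^{p-1/2},\qquad\mu(Q)=\int_Qf_0,\qquad\nu_Q=n\mu(Q).$$
Lemma 3 becomes
$$\sum_Q|a_Q|^2/s_Q^2\lesssim N.\tag{8}$$
Let $\bar f_Q$ and $\bar\xi_Q$ be the averages of $f_0$ and $\xi$ on $Q$. Call $Q$ *active* if $\nu_Qs_Q^2>1$, and let $\mathcal A$ be the set of active intervals. At level $j$, write $s_j$ for $s_Q$. Then $Q$ is active exactly when
$$\bar f_Q>y_j:=2^{j\sigma}/(n\tau^2).$$

For a tree $\mathcal T$, let $\tilde\xi$ be the orthogonal projection of $\xi$ on $\mathcal V$. The tree is *admissible* if

- (A1) $|\mathcal T|+\sum_{Q\in\mathcal T}\log^+s_Q\lesssim N$;
- (A2) $\nu_I\min(1,s_I^2)\le1$ for every cell $I$;
- (A3) $nK(f_0,e^{\tilde\xi})\lesssim N$.

**Lemma 4.** *If there is an admissible tree, then $\Gamma(f_0;m,\rho)\lesssim N+\log(en)$ for some $m$ and some $\rho$ supported on $\{\theta:\|\theta-\tilde\xi+\int\xi\|_\infty\le1\}$.*

PROOF. Take $m=(r,\mathcal T,\lceil pL\rceil,\lceil\log_2\tau\rceil)$. Every $Q\in\mathcal T^\circ$ has level at most $L$, so $s_Q/2\le s_{Q,m}\le2s_Q$. Also $|\log\tau|\lesssim\log(en)$. Hence (A1) gives $c_m\lesssim N+\log(en)$.

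Let $\delta_I=\min(1,s_I)$, let $u$ be uniform on $U(\delta)$, and let $\rho$ be the law of $\tilde\xi-\int\xi+u$. We have $Eu=0$ and $e^u-1-u\le\delta_I^2$ on $I$. By (4), (A2) and (A3),
$$n\int K(f_0,f_\theta)\,\rho(d\theta)\le nK(f_0,e^{\tilde\xi})+n\sum_I\delta_I^2\int_Ie^{\tilde\xi}\le3nK(f_0,e^{\tilde\xi})+2L\lesssim N .$$

The coordinates $b_{I,i}$ of $u$ are independent and centered. Therefore $E|a_Q(u)|^2\lesssim\sum_{I\subseteq Q}\delta_I^2(|I|/|Q|)^2$, and
$$\sum_{Q\in\mathcal T^\circ}\frac{E|a_Q(u)|^2}{s_Q^2}\lesssim\sum_I\sum_{Q\supseteq I}(|I|/|Q|)^{1+\sigma}\le3L .$$
Together with (5) and (8), this gives
$$\mathrm{KL}(\rho,\Pi_m)\le CN+r\Big\{\sum_{Q\in\mathcal T^\circ}\log s_Q-\sum_I\log\delta_I\Big\}.$$
By the product identity preceding (5), the expression in braces equals
$$(\sigma-1)(L-1)\log2+\sum_I\log^+s_I.$$
Each $s_I$ is at most $\sqrt2$ times the value at the parent of $I$, and equals $\tau$ if the tree is empty. So (A1) bounds this expression by $C\{N+\log(en)\}$. $\square$

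**Lemma 5.** *If $p>1/2$ and $N\ge n\varepsilon_n^2$, there is an admissible tree with $\|\xi-\tilde\xi\|_\infty\lesssim1$.*

PROOF. Put $S=R^{1/p}=n\gamma\le N$. Then $s_Q^2\le(S|Q|)^{\sigma-1}$. Summing over all dyadic intervals,
$$\sum_Q\log^+s_Q\lesssim\sum_{2^j<S}2^j\log(S2^{-j})\lesssim S.$$

Define
$$\mathcal E(Q)=\sum_{Q'\subseteq Q}|Q'|^{1-\sigma}|a_{Q'}|^2,\qquad e(Q)^2=|Q|^{\sigma-1}\mathcal E(Q).$$
For $Q'\subseteq Q$ we have $|a_{Q'}|\le(|Q'|/|Q|)^{(\sigma-1)/2}e(Q)$. Summing over levels shows that, on $Q$, the function $\xi$ is uniformly within $C_0e(Q)$ of its polynomial projection.

The set $\mathcal T_0=\{Q:|Q|>1/S\text{ or }e(Q)>1\}$ is closed under taking ancestors. By Lemma 3,
$$|\mathcal T_0|\le2S+C\sum_{2^j\ge S}R^22^{-j(\sigma-1)}\lesssim S .$$
Since $\sigma>1$, the set $\mathcal A$ is also a tree. Take $\mathcal T=\mathcal T_0\cup\mathcal A$. Its cells are inactive, which gives (A2). They also satisfy $e(I)\le1$, so $\|\xi-\tilde\xi\|_\infty\le C_0$ and
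$$nK(f_0,e^{\tilde\xi})\lesssim\sum_I\nu_Ie(I)^2=\tau^{-2}\sum_I\nu_Is_I^2\,\mathcal E(I)\lesssim R^2/\tau^2=N .$$

It remains to count active intervals at levels with $2^j\ge S$. Their number at level $j$ is at most $ns_j^2\le n(S2^{-j})^{\sigma-1}$.

For a second bound, let $\zeta$ be the projection of $\xi$ associated with $\mathcal T_0$, so that $\|\xi-\zeta\|_\infty\le C_0$. Every active interval of level $j$ meets the set $\{\zeta>\log y_j-C_0\}$. This set is a union of at most $r(|\mathcal T_0|+1)$ intervals and is contained in $\{f_0>e^{-2C_0}y_j\}$. The number of active intervals is thus also at most $2^j|\{f_0>e^{-2C_0}y_j\}|+CS$.

Combining the two bounds,
$$\begin{aligned}|\mathcal A\setminus\mathcal T_0|&\lesssim\sum_j2^j|\{f_0>e^{-2C_0}y_j\}|+\sum_{2^j\ge S}\min\{S,n(S2^{-j})^{\sigma-1}\}\\&\lesssim(n\tau^2)^{1/\sigma}\Lambda_p(f_0)+S\log(en/S).\end{aligned}$$
Each of the last two terms is at most $N$, by the definition of $\varepsilon_n$. $\square$

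For $p\le1/2$ we have $r=1$. We may take $\psi_Q=1_{Q_+}-1_{Q_-}$, where $Q_\pm$ are the halves of $Q$. For a dyadic interval $I$, put
$$J(I)=\int_If_0\,(\xi-\bar\xi_I)=\int_If_0\log(f_0/\bar f_I)+\mu(I)(\log\bar f_I-\bar\xi_I).\tag{9}$$
Both terms on the right are nonnegative by Jensen's inequality. Since $e^{\bar\xi_I}\le\bar f_I$, we also have $\int_I\varphi(f_0,e^{\bar\xi_I})\le J(I)$.

**Lemma 6.** *For $r=1$ and every dyadic interval $I$,*
$$J(I)\le2\sum_{Q\subseteq I}\mu(Q)\min(a_Q^2,|a_Q|).$$

PROOF. First let $\xi$ be any dyadic step function, with $e^\xi$ not necessarily normalized. Put $\beta_Q=\{\mu(Q_+)-\mu(Q_-)\}/\mu(Q)\in[-1,1]$. The Haar expansion of $\xi$ gives
$$J(I)=\sum_{Q\subseteq I}\mu(Q)\beta_Qa_Q.$$
The chain rule for relative entropy and Pinsker's inequality give
$$J(I)\ge\int_If_0\log\frac{f_0}{\bar f_I}=\sum_{Q\subseteq I}\mu(Q)\sum_\pm\frac{1\pm\beta_Q}2\log(1\pm\beta_Q)\ge\frac12\sum_{Q\subseteq I}\mu(Q)\beta_Q^2 .$$
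For $|\beta|\le1$ we have $|\beta a|\le\beta^2/4+\min(a^2,|a|)$. Hence
$$J(I)\le\tfrac12J(I)+\sum_{Q\subseteq I}\mu(Q)\min(a_Q^2,|a_Q|),$$
which proves the claim in this case.

In general, apply this to the function obtained by averaging $\xi$ over the intervals of level $j$. Its Haar coefficients are $a_Q$ at levels below $j$ and vanish at the other levels. By Jensen's inequality, its exponential has mass at most $\mu(Q)$ on each $Q$ of level below $j$. These averages converge to $\xi$ almost everywhere, and $y\mapsto e^y(y-\bar\xi_I)$ is bounded below. Fatou's lemma completes the proof. $\square$

**Lemma 7.** *There is an admissible tree in each of the following cases:*

*(a) $p<1/2$, $2-\sigma<q\le1/\sigma$, $\int f_0^q\le A$ and $N\ge n\eta^2$, with $\eta$ given by (2);*

*(b) $p=1/2$ and $N\ge n\gamma^{1/2}$.*

PROOF. Let $\mathcal A_1=\{Q\in\mathcal A:\nu_Q>1\}$, and let $\mathcal T$ consist of the members of $\mathcal A_1$ and their ancestors. We shall see that $\mathcal T$ is finite. No cell belongs to $\mathcal A_1$, so (A2) holds. By Lemma 6 and (8),
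$$nK(f_0,e^{\tilde\xi})\le n\sum_{I\in\mathcal L}J(I)\le CN+2\sum_{Q\in\mathcal A\setminus\mathcal A_1}\nu_Q|a_Q| .\tag{10}$$

To count the members of a finite nonempty $\mathcal T$, decompose it into paths. Start at the root and move to a child in $\mathcal T$ as long as there is one, choosing a child of larger mass when there are two. Repeat in each remaining subtree.

Each path ends at some $Q\in\mathcal A_1$. The heavier child $I$ of $Q$ is a cell with $\nu_I>1/2$ and $\bar f_I\ge\bar f_Q$. Distinct paths give distinct cells. For any $P$ on the path, (9) and $\bar\xi_P\le\log\bar f_P$ yield
$$\log\frac{\bar f_Q}{\bar f_P}\le(\log\bar f_I-\bar\xi_I)+(\bar\xi_I-\bar\xi_P)\le2nJ(I)+\sum_{Q\subseteq Q'\subseteq P}|a_{Q'}| .\tag{11}$$

*Case (a).* Put $h=(q-1)/(1-\sigma)>1$. The assumption $N\ge n\eta^2$ is equivalent to $n^q\tau^{2h}A\le N$. We first show that
$$G:=\sum_{Q\in\mathcal A}\min(1,\nu_Q)^2\max(1,s_Q^2)\lesssim N.\tag{12}$$

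At levels with $s_j\le1$, each summand equals one. An active $Q$ of level $j$ satisfies $\int_Qf_01\{f_0>y_j/2\}\ge|Q|y_j/2$. So the number of such intervals is at most
$$2ns_j^2\int f_01\{f_0>y_j/2\}.$$
The $s_j^2$ increase geometrically. At a given point, their sum over those $j$ with $s_j\le1$ and $y_j<2f_0$ is therefore at most a constant times
$$\min\{1,\tau^{2/\sigma}(nf_0)^{(1-\sigma)/\sigma}\}\le\tau^{2h}(nf_0)^{q-1}.$$
Here we used $\min(1,y)\le y^{\sigma h}$, which holds because $\sigma h\le1$. These levels thus contribute at most $Cn^q\tau^{2h}A\le CN$.

At a level with $s_j>1$, Jensen's inequality gives
$$\sum_{|Q|=2^{-j}}\nu_Q^q\le n^q2^{-j(q-1)}A\le Ns_j^{-2h}.$$
For active $Q$ we have $\min(1,\nu_Q)^2s_j^2\le\nu_Q^qs_j^{2\max(1,q-1)}$. This is immediate for $q\le2$, and follows from $(\nu_Qs_j^2)^{q-2}\ge1$ for $q>2$. Since $h>\max(1,q-1)$, the contributions of these levels form a geometric series with sum at most $CN$. This proves (12).

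It follows that $|\mathcal A_1|\lesssim N$, so $\mathcal T$ is finite. Every $Q\in\mathcal T$ has $\nu_Q>1$. Hence those with $s_Q\ge1$ lie in $\mathcal A_1$, and $\sum_{\mathcal T}\log^+s_Q\le G$. By the Cauchy–Schwarz inequality, (8) and (12),
$$\sum_{Q\in\mathcal A}\min(1,\nu_Q)|a_Q|\lesssim N.\tag{13}$$
With (10), this gives $n\sum_IJ(I)\lesssim N$ and (A3).

Consider a path not contained in $\mathcal A_1$. Let $P$ be its highest member outside $\mathcal A_1$, and let $k\ge2$ be the number of intervals from $P$ to the end $Q$. Since $P$ is inactive and $Q$ is active,
$$\log(\bar f_Q/\bar f_P)\ge(k-1)\sigma\log2\ge k\sigma/3.$$
For $Q'\in\mathcal T\setminus\mathcal A_1$ we have $s_{Q'}<1$, and so $|a_{Q'}|\le\sigma/6+Ca_{Q'}^2/s_{Q'}^2$. Insert these bounds in (11) and sum over the paths. By (8) and (13),
$$\frac\sigma6\,|\mathcal T\setminus\mathcal A_1|\le2n\sum_IJ(I)+C\sum_Q\frac{a_Q^2}{s_Q^2}+\sum_{Q\in\mathcal A_1}|a_Q|\lesssim N .$$
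This proves (A1).

*Case (b).* Now $N\ge R\sqrt n\ge R^2$, so $s_Q=\tau\le1$. Hence
$$\mathcal T=\mathcal A_1=\mathcal A=\{Q:\mu(Q)>\mu_0\},\qquad\mu_0=1/(n\tau^2)\ge1/N.$$
This set is finite because $f_0$ is integrable. Inequality (10) gives $n\sum_IJ(I)\lesssim N$ and (A3).

The top of a path, unless it is the root, has at most half the mass of its parent. So the tops $P$ with $2^i\mu_0<\mu(P)\le2^{i+1}\mu_0$ are disjoint, and there are at most $2^{-i}N$ of them. If the path starting from such a top has $k$ members, then $\bar f_Q/\bar f_P\ge2^{k-2-i}$. Sum (11) over the paths, using $|a|\le1/4+a^2$ and (8):
$$(\log2-\tfrac14)|\mathcal T|\le N\sum_{i\ge0}(i+2)2^{-i}+2n\sum_IJ(I)+\sum_Qa_Q^2\lesssim N .\qquad\square$$

**Lemma 8.** *In the setting of Theorem 3(ii), let $f_0\in\mathcal G$ and let $\eta$ be smaller than a suitable constant. Then $\Gamma(f_0;m,\rho)\lesssim n\eta^2\log(en)$ for some $m,\rho$, and*
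$$\Pi\big(d_H(f_0,f_\theta)\le C\eta\big)\ge e^{-Cn\eta^2}.$$

PROOF. Let $T$ be as in (3), so that $0\le\log T\lesssim\log(en)$. Put $g=\min\{\max(f_0,1/n),T\}$ and $g_0=g/\int g$. By (3),
$$\int_{f_0>T}f_0\le\eta^2,\qquad\int_{f_0>T}f_0\log(f_0/T)\le\eta^2/(q-1).\tag{14}$$
Since $1/n\le\eta^2$, we obtain $1/2\le\int g\le2$ and $d_H(f_0,g_0)\lesssim\eta$.

For $p<1$, Parseval's identity gives, for periodically extended $\theta$,
$$|\theta|_p^2\asymp\int_{-1/2}^{1/2}\|\theta(\cdot+t)-\theta\|_2^2\,|t|^{-1-\sigma}\,dt.$$
Truncation does not increase the right side, so $|\log g_0|_p\lesssim R$. Moreover, by (3),
$$\gamma\Lambda_p(g_0)\lesssim\gamma AT^{1/\sigma-q}=\eta^{2(1+\sigma)/\sigma}.$$

Apply Lemma 7(a), with exponent $1/\sigma$, and Lemma 4 to $g_0$, taking radius $CR$ and $N=C'n\eta^2$. The requirements $CR\le n^p$ and $N\le n$ hold because $\gamma\le\eta^2$ and $\eta$ is small. We obtain $\Gamma(g_0;m,\rho)\lesssim n\eta^2$.

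By Markov's inequality, a Hellinger ball $F$ of radius $C\eta$ around $f_0$ has $\rho(F)\ge1/2$. The data processing inequality gives
$$\mathrm{KL}(\rho,\Pi_m)\ge\rho(F)\log\{1/\Pi_m(F)\}-\log2.$$
The second assertion follows.

The projection of $\log g_0$ is made of averages, so its oscillation is at most $\log(nT)$. On the support of $\rho$, the function $z=(\int g)f_\theta$ therefore satisfies $z\ge1/(2e^2nT)$. Where $f_0\ne g$, (4) gives
$$\varphi(f_0,z)\le f_0\log^+(f_0/z)+2g+2\varphi(g,z).$$
Integrate this over $\{f_0<1/n\}$ and over $\{f_0>T\}$, using (14). Since $K(g,z)\le2K(g_0,f_\theta)$, we get
$$K(f_0,f_\theta)\le K(f_0,z)\lesssim K(g_0,f_\theta)+\eta^2\log(en).$$
This proves the first assertion. $\square$

Fix a smooth function $\chi$ with $0\le\chi\le1$, equal to one on $[3/8,5/8]$ and vanishing outside $[1/4,3/4]$. Let $\chi_I$ be $\chi$ carried to the interval $I$. For disjoint intervals,
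$$\Big|\sum_Ib_I\chi_I\Big|_p^2\lesssim\sum_Ib_I^2|I|^{1-\sigma}.\tag{15}$$
For $p=0$ and for integer $p$, this follows from the disjointness of the supports. The general case follows by interpolation of weighted $\ell_2$ spaces (Bergh and Löfström, 1976, Section 5.4).

**Lemma 9.** *Let $g\in\mathcal F_p(R/2)$ and $b,\delta\in(0,1]$, and let $\mathcal I$ be a finite family of disjoint intervals. Suppose that each $I\in\mathcal I$ satisfies $n\int_Ig\ge b$ and $|\{g\ge\bar g_I/2\}\cap I|\ge0.9|I|$, and that*
$$\sum_{I\in\mathcal I}\frac{|I|^{1-\sigma}}{n\int_Ig}\le\frac{R^2}b .$$
*Then the minimax risk over $\{f\in\mathcal F_p(R):\|\log(f/g)\|_\infty\le\delta\}$ is at least $cb\delta^2|\mathcal I|/n$.*

PROOF. For $\omega\in\{0,1\}^{\mathcal I}$, let
$$u_\omega=\sum_I\omega_Ib_I\chi_I,\qquad b_I=\Big(\frac{c_1b\delta^2}{n\int_Ig}\Big)^{1/2}.$$
If $c_1\le1$ is a small enough constant, then $0\le u_\omega\le\delta$ and, by (15), $|u_\omega|_p\le R/2$. So the densities $g_{u_\omega}$ belong to the stated class.

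The set $\{g\ge\bar g_I/2\}\cap I$ contains a part of length at least $0.15|I|$ where $\chi_I=1$, and a part of length at least $0.4|I|$ where $\chi_I=0$. Hence $\inf_y\int_Ig(\chi_I-y)^2\gtrsim\int_Ig$. Writing $\mathrm{Ham}$ for the Hamming distance, we obtain
$$n\operatorname{Var}_g(u_\omega-u_{\omega'})\asymp b\delta^2\,\mathrm{Ham}(\omega,\omega').$$
By Lemma 1, $nd_H^2$ and $nK$ between the corresponding densities have this same order. In particular, the $n$-fold divergence between neighbouring vertices is at most a constant $C$.

Assouad's lemma (Tsybakov, 2009, Theorem 2.12) now shows that every estimator of $\omega$ has maximal expected Hamming error at least $e^{-C}|\mathcal I|/4$. Projecting a density estimator on the nearest $g_{u_\omega}$ at most doubles its Hellinger error, and the result follows. $\square$
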